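# Sub-SPRT: The Exact Limits of Subsampling in Differentially Private Sequential Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** The DP-SPRT of Michel, Basu and Kaufmann uses subsampling to improve private sequential testing. We determine how much any form of subsampling can achieve. A subsampled test has two costs: the number of records that arrive before it stops, and the number that it reads. We prove a non-asymptotic lower bound linking these costs for every ε-differentially private test, however adaptively it chooses what to read. We then construct a test, Sub-SPRT, that reads records independently at a fixed rate and attains the bound with its exact leading constant. For Bernoulli data and any sampling rate below one, the bound is attained up to an *additive* constant. Subsampling always delays an optimal test, but it can remove the cost of privacy from the number of records read. For close Bernoulli hypotheses under strong privacy, the best simultaneous approximation of the two optimal costs is 4/3. For likelihood ratios in $[1/2,2]$, its worst-case value is $\Theta(\varepsilon^{-1/2})$.

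## 1 Introduction

A sequential test gathers evidence until it can decide. Wald's Sequential Probability Ratio Test (SPRT) reaches error probability $\beta$ after about $\log(1/\beta)/\mathrm{KL}$ observations, which is optimal (Wald, 1945). Without privacy constraints, there is no reason to skip an observation.

Differential privacy (DP) provides such a reason. Suppose that a trial stores a specimen from each participant, and a trusted laboratory decides in secret which specimens to analyze. Unopened specimens help to conceal the others, so the opened ones can be used with less noise. Recruitment and analysis now have separate costs. We ask which pairs of costs are achievable.

**Related Work.** Following Zhang et al. (2022), Michel et al. (2025) privatize the SPRT. They show that an ε-DP test gains information at rate at most $\min(\mathrm{KL},\varepsilon\,\mathrm{TV})$, and they propose Bernoulli subsampling as an enhancement. Jacobsen et al. (2026) sharpen the rate to $\inf_R\{\varepsilon\,\mathrm{TV}(P,R)+\mathrm{KL}(R,Q)\}$, with a sequential procedure that matches it up to a multiplicative factor. Azize et al. (2025) had found this quantity for Bernoulli bandits. None of these lower bounds accounts separately for the records read. Blocki et al. (2024) show that privacy and sublinear query complexity can conflict, on a high-dimensional problem built from fingerprinting codes.

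We build on several earlier ideas. Clipped likelihood ratios and couplings through an intermediate distribution are used by Canonne et al. (2019) and Jacobsen et al. (2026). Comparison with the run that omits a record is standard in privacy amplification (see Balle et al., 2018). Our stopping rule is a relative of AboveThreshold for monotone queries (Lyu et al., 2017), especially its Gumbel version (Durfee, 2023). Sampling fluctuations have served as a source of approximate privacy (Chaudhuri and Mishra, 2006; Li et al., 2012); here they contribute to a pure DP guarantee.

**Contributions.** (1) We identify a rate function $D(r)$ that bounds the information per arriving record of any ε-DP test reading a fraction $r$ of its stream (Theorem 4). The previous lower bounds follow from its endpoint $r=1$. (2) We show that Sub-SPRT attains $D(r)$ under both hypotheses at once, so adaptive reading gives no first-order advantage. (3) For Bernoulli data and $r<1$, we determine the optimal expected stopping time up to $O(1)$ (Corollary 1). (4) We quantify the conflict between stopping early and reading little (Propositions 1–3).

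## 2 Preliminaries: Sealed Records, Privacy, and Scores

**Sequential tests with sealed records.** Let $P_0\ne P_1$ be mutually absolutely continuous. Under $\mathbb P_j$, the records $X_1,X_2,\dots$ are i.i.d. with law $P_j$. In round $n$, record $X_n$ arrives sealed. The test may open any of $X_1,\dots,X_n$, one at a time, guided by its own randomness and the values it has opened. It then continues or stops.

We write $\tau$ for the stopping round, $\hat d\in\{0,1\}$ for the decision, $\mathcal O$ for the set of opened indices, and $M=|\mathcal O|$. Only $(\tau,\hat d)$ is released. As usual in amplification by subsampling, $\mathcal O$ stays secret.

**Definition 1 (Correct and Private Tests).** A test is *$(\alpha,\beta)$-correct* if it stops almost surely under both hypotheses, $\mathbb P_0(\hat d=1)\le\alpha$, and $\mathbb P_1(\hat d=0)\le\beta$. It is *ε-DP* if changing one record of any stream changes the probability of each set of outputs by a factor of at most $e^\varepsilon$.

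We put $L_0=\log(1/\beta)$, $L_1=\log(1/\alpha)$ and $L=\min(L_0,L_1)$. Unless stated otherwise, asymptotics refer to $L\to\infty$ with $\max(L_0,L_1)/L$ bounded and everything else fixed. The letter $C$ denotes constants independent of $L$, and $\mathrm{kl}$ is the binary relative entropy.

**Scores.** Let $(P,Q)$ be $(P_0,P_1)$ or $(P_1,P_0)$, and let $\ell=dP/dQ$, taken with values in $(0,\infty)$.

**Definition 2 (Score and Rate).** A *score* at sampling rate $r\in(0,1]$ is a measurable function $g>0$ such that $G=1-r+rg$ satisfies $G(x)\le e^\varepsilon G(x')$ for all $x,x'$. We set
$$c(g)=\mathbb E_Q[G],\qquad \Psi(g)=r\,\mathbb E_P[\log g]-\log c(g),\qquad D(r)=\sup_g\Psi(g),$$
and $D(0)=0$. We write $D_j$ for $D$ when $P=P_j$.

**Lemma 1 (Optimal Score).** *(i) The supremum is attained by a score*
$$g=\min\{b,\max\{a,c\ell\}\},$$
*where $c=c(g)$, $0\le a<1<b$, $\ 1-r+rb=e^\varepsilon(1-r+ra)$, and*
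$$\mathbb E_P[1/g]=1.\tag{1}$$
*(ii) $D$ is concave and strictly increasing on $[0,1]$. In particular, $D(r)/r$ is nonincreasing.*

The proof is in Appendix A. We call a score *proper* if $0<\inf g<1<\sup g$ and $\Psi(g)>0$. The optimal score is proper whenever it is bounded away from zero, which always holds for Bernoulli data. Otherwise $r<1$, and $g+sG/r$ is proper for small $s>0$, with value at least $D(r)-s$.

## 3 AboveSum Mechanism

AboveSum receives positive numbers $v_1,\dots,v_N$ in order. It draws one real noise variable $Z$ and halts at the first $n$ with $v_1+\dots+v_n\ge e^Z$. If there is no such $n$, it outputs $\bot$.

**Definition 3 (Regular Noise).** For $\eta>0$, a variable is *η-regular* if it has a density $\rho$ such that $e^{-z}\rho(z)$ is nonincreasing and $e^{\eta z}\rho(z)$ is nondecreasing.

Each of these two properties is preserved by adding an independent variable. If $E$ is standard exponential, then $-E$ has the first and $E/\eta$ has the second.

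**Lemma 2 (Sensitivity).** *Let $Z$ be η-regular. Multiplying $v_i,\dots,v_N$ by a common factor $t>0$ multiplies the probability of each output by $t^s$, for some $s\in[-\eta,1]$.*

Regularity forces an exponential lower tail on $Z$, and this tail causes false alarms. The next lemma shows that binomial fluctuations can replace almost all of it. For $A>0$, let $V_m$ have law proportional to
$$\delta_0+\frac{A}{\sqrt m}\,e^{v}\big(1-e^{v/\sqrt m}\big)\mathbf 1\{v<0\}\,dv .$$

**Lemma 3 (Binomial Smoothing).** *Fix $h>0$ and $p\in(0,1)$. Let $Y\sim\mathrm{Bin}(m,p)$, let $U,U'$ have density proportional to $e^u$ on $[0,h]$, and let $Y,U,U',V_m$ be independent. There are $A_0,m_0$ such that, for $A\ge A_0$ and $m\ge m_0$, the density $\rho$ of $hY+U+U'+V_m$ has $e^{-z}\rho(z)$ nonincreasing.*

Both lemmas are proved in Appendix B.

## 4 Subsampled Sequential Probability Ratio Test

### 4.1 General Definition

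Fix $r$ and, for $j\in\{0,1\}$, a proper score $g_j$ for $(P_j,P_{1-j})$. Write $a_j=\inf g_j$, $b_j=\sup g_j$, $c_j=c(g_j)$ and $\Psi_j=\Psi(g_j)$. Let $\lambda_-$ and $\lambda_+$ be the smallest and largest of the four numbers $|\log a_j|,\log b_j$. Set
$$\eta=\frac{\lambda_-}{4\lambda_+},\quad H=\lambda_++\max_j|\log c_j|,\quad k=\Big\lfloor\frac{L}{2H}\Big\rfloor,\quad n_j=\frac{L_j}{\Psi_j},\quad N=\lceil 2\max_j n_j\rceil .$$
Given a correction factor $K\ge1$, define the weights
$$w_n^j=K^{-1}\exp\big(-L_j-|n-n_j|/\sqrt L\big).$$

**Algorithm 1 (Sub-SPRT).** The test runs in epochs of $N$ rounds, each with fresh records and randomness. Rounds are numbered from the start of the epoch.

1. Draw independent noises $Z_0,Z_1$.
2. In round $n$, draw $B_n\sim\mathrm{Ber}(r)$ and open $X_n$ if $B_n=1$. Maintain
$$S_n^j=\sum_{i\le n}\big(B_i\log g_j(X_i)-\log c_j\big),\qquad j=0,1.$$
3. After round $k$, draw a candidate $J$, equal to $j$ with probability $\gamma_j\propto e^{\eta S_k^j}$.
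4. In rounds $2k+1,\dots,N$, run AboveSum with noise $Z_J$ on $v_n=w_n^Je^{S_n^J}/\gamma_J$.
5. If it halts, stop and output $\hat d=J$. Otherwise start a new epoch.

Dividing by $\gamma_J$ lets the first $k$ records both choose the candidate and count as evidence, without splitting the privacy budget.

### 4.2 Generic Analysis

We impose three conditions on each $Z_j$, with a parameter $\zeta\in(0,1]$.

- **(N1)** For any values $x_1,\dots,x_{k-1}$ and independent $B_i\sim\mathrm{Ber}(r)$, the variable $Z_j-\sum_iB_i\log g_j(x_i)$ is η-regular.
- **(N2)** $\Pr(e^{Z_j}\le w)\le\mathbf 1\{w\ge1\}+\zeta w$ for all $w>0$.
- **(N3)** $Z_j$ is stochastically smaller than $C+E/\eta$.

We take $K=C_0(1+\zeta\sqrt L)$ for a constant $C_0\ge1$.

**(i) Privacy.**

**Theorem 1.** *Under (N1), Sub-SPRT is ε-DP.*

**(ii) Correctness.**

**Theorem 2.** *Under (N2) and (N3), there is $C_0$ such that Sub-SPRT is $(\alpha,\beta)$-correct for all large $L$.*

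**(iii) Sample Complexity.**

**Theorem 3.** *Under (N3), for any fixed $C_0\ge1$ and for $j=0,1$,*
$$\mathbb E_j[\tau]\le\frac{L_j+\log K}{\Psi_j}+O(1),\qquad \mathbb E_j[M]=r\,\mathbb E_j[\tau].$$

The proofs are in Appendices C–E.

### 4.3 Variants of Sub-SPRT

In the table, $m=\lfloor k/2\rfloor$ and $E,E'$ are standard exponentials. The variables $U_x,U'_x$ are as in Lemma 3 with $h=|\log g_j(x)|$. All variables are independent.

| | Asymmetric Laplace | Thinned tail |
|---|---|---|
| Setting | any $P_0,P_1$ and $r\le1$ | Bernoulli data and $r<1$ |
| Noise $Z_j$ | $E/\eta-E'$ | $E/\eta+V_m+\sum_{x=0}^1(U_x+U'_x)$ |
| $\zeta$ | $1$ | $A/\sqrt m$ |
| $\log K$ | $\frac12\log L+O(1)$ | $O(1)$ |

Conditions (N2) and (N3) follow directly from the definitions. The first noise is itself η-regular, which gives (N1).

For the second noise, at least $m$ of any $k-1$ binary values equal the same $x$. Since $g_j$ is proper and takes two values, $h=|\log g_j(x)|>0$. Up to a deterministic shift, these $m$ terms contribute $h\,\mathrm{Bin}(m,r)$ or $h\,\mathrm{Bin}(m,1-r)$ to the variable in (N1). Fix $A$ large enough for the four choices of $(j,x)$. For large $L$, Lemma 3 then gives the first regularity property, and the summand $E/\eta$ gives the second.

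## 5 On the Limits of Subsampling

### 5.1 Comparison with a Lower Bound

**Theorem 4 (Lower Bound for Adaptive Reading).** *Let $\alpha+\beta<1$. Every ε-DP, $(\alpha,\beta)$-correct test satisfies*
$$\mathbb E_0[\tau]\;D_0\!\left(\frac{\mathbb E_0[M]}{\mathbb E_0[\tau]}\right)\ge\mathrm{kl}(\alpha,1-\beta),\qquad \mathbb E_1[\tau]\;D_1\!\left(\frac{\mathbb E_1[M]}{\mathbb E_1[\tau]}\right)\ge\mathrm{kl}(\beta,1-\alpha),$$
*each whenever its expected stopping time is finite.*

Appendix F derives this from a private analogue of Wald's likelihood ratio identity. Equation (1) is what removes the unopened records from that inequality.

By Lemma 1(ii), for every $r\in(0,1]$ and every such test,
$$\mathbb E_0[\tau]\ge\frac{\mathrm{kl}(\alpha,1-\beta)}{D_0(r)}\qquad\text{or}\qquad\mathbb E_0[M]\ge\frac{r\,\mathrm{kl}(\alpha,1-\beta)}{D_0(r)}.\tag{2}$$
The first alternative holds if $\mathbb E_0[M]\le r\,\mathbb E_0[\tau]$, and the second holds otherwise. Moreover, $\mathrm{kl}(\alpha,1-\beta)\ge(1-\alpha)L_0-\log2=L_0-O(1)$. Theorems 1–3, with optimal or nearly optimal proper scores, therefore give the following.

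**Corollary 1 (Exact Trade-off).** *Let $T_j(r)$ be the infimum of $\mathbb E_j[\tau]$ over ε-DP, $(\alpha,\beta)$-correct tests with $\mathbb E_j[M]\le r\,\mathbb E_j[\tau]$. Then $T_j(r)\sim L_j/D_j(r)$ for every $r\in(0,1]$. For Bernoulli data and $r<1$,*
$$T_j(r)=\frac{L_j}{D_j(r)}+O(1).$$
*One test attains these values for $j=0$ and $j=1$ together.*

### 5.2 What Privacy Amplification Provides

The endpoint $D(1)$ is the rate of Jacobsen et al. (2026, Theorems 2.2 and 2.3). Since $D(r)<D(1)$ for $r<1$, skipping a fixed fraction of the stream always increases the optimal stopping time to first order.

Appendix G of Michel et al. (2025) states a bound for their subsampled test which, at $r\asymp\sqrt\varepsilon$, gives $\limsup\mathbb E_0[\tau]/L_0=O(\varepsilon^{-1/2})$. No correct ε-DP test meets this as $\varepsilon\to0$, as their own Theorem 5 already implies. The cause appears to be the scaling of the noise. Adding $rY_n/n$ to a mean of about $rn$ records perturbs their sum by about $r^2Y_n$, whereas the stated amplification argument requires $rY_n$.

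The gain from subsampling lies in $M$.

**Proposition 1 (When Privacy Costs No Extra Reading).** *We have $D(r)\le r\,\mathrm{KL}(P,Q)$, with equality if and only if*
$$1-r+r\operatorname{ess\,sup}\ell\le e^\varepsilon(1-r+r\operatorname{ess\,inf}\ell).$$

At such rates, Sub-SPRT reads as few records as Wald's test, to first order. To compare the two costs in general, assume $\mathrm{KL}(P,Q)<\infty$ and define
$$t(r)=\frac{D(1)}{D(r)},\qquad u(r)=\frac{r\,\mathrm{KL}(P,Q)}{D(r)},\qquad\kappa=\inf_r\max\{t(r),u(r)\}.$$
Here $t$ is the stopping time relative to the fastest private test, and $u$ is the number of records read relative to Wald's test. By (2) and Corollary 1, $\kappa$ is the best factor within which one test can asymptotically approach both.

**Proposition 2 (Close Hypotheses).** *Let $Q=\mathrm{Ber}(q)$ and $P=\mathrm{Ber}(q+\Delta)$, with $q\in(0,1)$ fixed, $\Delta\downarrow0$ and $\varepsilon/\Delta\to0$. For fixed $s\ge1$ and $r=s\,q(1-q)\varepsilon/\Delta$,*
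$$t(r)\to\frac{2s}{2s-1},\qquad u(r)\to\frac{s^2}{2s-1}.$$
*Consequently $\kappa\to4/3$.*

At $s=1$, the test reads Wald's number of records and takes twice the optimal private time.

**Proposition 3 (Worst Case).** *Let $\varepsilon\le1/2$. If $1/2\le\ell\le2$, then $r=\sqrt\varepsilon$ gives $\max\{t(r),u(r)\}\le2/\sqrt\varepsilon$. There is such a pair on four points with $\kappa\ge1/(13\sqrt\varepsilon)$.*

The square-root sampling rate suggested by Michel et al. is thus minimax optimal, up to constants, for balancing the two costs. The three propositions are proved in Appendix G.

## 6 A Numerical Example

Consider the instance $\mathrm{Ber}(0.3)$ against $\mathrm{Ber}(0.7)$ of Michel et al., with $\varepsilon=1$. Here $\ell\in\{3/7,7/3\}$. By Proposition 1, Wald's reading cost is asymptotically attainable exactly when
$$r\le\frac{21(e-1)}{28+12e}\approx0.595.$$
The generic amplification formula allows an $\varepsilon'$-DP test on the subsample, where $e^{\varepsilon'}-1=(e^\varepsilon-1)/r$. Reaching Wald's cost this way requires $e^{\varepsilon'}\ge49/9$, that is, $r\le9(e-1)/40\approx0.387$. The generic route therefore needs about 54% more participants, even with an optimal inner test.

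## 7 Discussion and Future Work

The function $D$ describes the whole first-order trade-off between waiting and reading, and independent sampling achieves it. The lower bound holds at all error levels. The upper bounds are asymptotic and assume comparable values of $\log(1/\alpha)$ and $\log(1/\beta)$. Their constants depend on the hypotheses, $\varepsilon$ and $r$, and we have not evaluated the test empirically. We leave open the extension of the $O(1)$ remainder to general distributions when $r<1$.

# Appendix

## A The Optimal Score: Proof of Lemma 1

**Step 1: Existence.** Define $b(a)$ by $1-r+rb(a)=e^\varepsilon(1-r+ra)$. The scores are exactly the positive functions with values in some interval $[a,b(a)]$, $a\ge0$. Also,
$$\Psi(g)=\max_{t>0}\big\{r\,\mathbb E_Q[\ell\log g]+1-\log t-c(g)/t\big\},$$
with unique maximizer $t=c(g)$. For fixed $(a,t)$, the expression in braces is maximized pointwise by $g_{a,t}=\min\{b(a),\max\{a,t\ell\}\}$. Call its value $F(a,t)$, so that $D(r)=\sup F$.

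Suppose $r<1$. Then $F$ is continuous on $[0,\infty)\times(0,\infty)$ by dominated convergence, since $\mathbb E_P[(\log\ell)^-]\le\mathbb E_P[1/\ell]=1$. Moreover,
$$F(a,t)\le r\log b(a)+1-\log t-\frac{1-r+ra}{t}\le r\log b(a)-\log(1-r+ra).$$
The last bound tends to $-\infty$ as $a\to\infty$. For bounded $a$, the middle bound tends to $-\infty$ as $t\to0$ or $t\to\infty$. So $F$ has a maximizer. If $r=1$, then $\Psi$ is scale invariant, so we fix $a=1$ and argue in the same way.

At a maximizer, $g=g_{a,t}$ satisfies $D(r)\ge\Psi(g)\ge F(a,t)=D(r)$. Hence $g$ is optimal and $t=c(g)$.

**Step 2: Normalization.** If $r=1$, rescale $(g,a,b,c)$ to obtain (1). If $r<1$, replacing $g$ by $g+sG/r$ multiplies $G$ by $1+s$. The result is a score for $s\ge0$, and also for small $s<0$ when $a>0$. The derivative of $\Psi$ at $s=0$ is
$$\mathbb E_P[G/g]-1=(1-r)\big(\mathbb E_P[1/g]-1\big).$$
It is finite because $1/g\le1/b+1/(c\ell)$. If $a>0$, it must vanish, which gives (1).

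If $a=0$, optimality gives $\mathbb E_P[1/g]\le1$. In this case $g\le c\ell$, so $c\le1-r+rc$, that is, $c\le1$. Thus $g\le\ell$ and $\mathbb E_P[1/g]\ge1$, and (1) again holds.

The scores $1+s\mathbf 1\{\ell>1\}$ have value $sr\,\mathrm{TV}(P,Q)+O(s^2)$, so $D(r)>0$. Hence $g$ is not almost surely equal to $1$, and (1) forces $\inf g<1<\sup g$.

**Step 3: Shape of $D$.** Put $f=rg/c$ and $z=(1-r)/c$. Then
$$\Psi(g)=\mathbb E_P\Big[r\log\frac fr\Big]+(1-r)\log\frac z{1-r},$$
where terms with zero coefficient are zero. This is jointly concave in $(r,f,z)$. The constraints $z+\mathbb E_Q[f]=1$ and $z+f(x)\le e^\varepsilon(z+f(x'))$ are linear. Conversely, a feasible triple with $0<r<1$ and $f,z>0$ comes from the score $(1-r)f/(rz)$. Mixing optimal triples, with $(0,0,1)$ used at $r=0$, proves concavity.

For $r<1$ and optimal $g$, strict concavity of the logarithm gives $r\,\mathbb E_P[\log g]<\mathbb E_P[\log G]$. Since $G$ is a score at rate $1$, we get $D(r)<D(1)$. A concave function whose only maximizer is the right endpoint is strictly increasing. ∎

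## B AboveSum: Proofs of Lemmas 2 and 3

**Proof of Lemma 2.** The density $q$ of $e^Z$ is nonincreasing, and $y^{1+\eta}q(y)$ is nondecreasing. Outputs before index $i$ are unaffected. Every other output has probability
$$\pi(t)=\Pr(y_0+ty_1<e^Z\le y_0+ty_2)=t\int_{y_1}^{y_2}q(y_0+ty)\,dy,$$
where $y_0\ge0$ and $0\le y_1<y_2\le\infty$ do not depend on $t$. The ratio $(y_0+ty)/(y_0+y)$ lies between $1$ and $t$. So $q(y_0+ty)/q(y_0+y)$ lies between $1$ and $t^{-1-\eta}$, and $\pi(t)/\pi(1)$ lies between $t$ and $t^{-\eta}$. ∎

**Proof of Lemma 3.** In this proof, constants depend only on $h$ and $p$.

**Step 1: Tilting.** Multiplication by $e^{-z}$ commutes with convolution. Up to normalization, it makes the following changes:

- $hY$ becomes $hY'$, with $Y'\sim\mathrm{Bin}(m,p')$ and $p'=pe^{-h}/(1-p+pe^{-h})$;
- $U$ and $U'$ become uniform on $[0,h]$;
- the law of $V_m$ becomes $\delta_0+\psi(v)\,dv$, where $\psi(v)=Am^{-1/2}(1-e^{v/\sqrt m})\mathbf 1\{v<0\}$.

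Let $T$ be the sum of $hY'$ and the two uniform variables. Its density $f$ is continuous and piecewise linear. We must show that $f+f*\psi$ is nonincreasing, that is,
$$f'(z)\le\frac Am\,\mathbb E\big[e^{-(T-z)/\sqrt m}\,\mathbf 1\{T>z\}\big]\quad\text{for almost every }z.\tag{3}$$

**Step 2: The left side.** Let $\varphi_l=\Pr(Y'=l)$. On $(lh,(l+1)h)$ we have $f'=(\varphi_l-\varphi_{l-1})/h^2$. For $0\le l\le m$,
$$\varphi_l-\varphi_{l-1}=\varphi_l\,\frac{(m+1)p'-l}{(m+1-l)p'}.$$
Thus $f'\le0$ unless $0\le l<(m+1)p'$. For such $l$, put $s=((m+1)p'-l)/\sqrt m$. The fraction above is then at most $Cs/\sqrt m$.

Let $\tilde\varphi_l\propto e^{-tl}\varphi_l$ with $t=(h+1)/\sqrt m$. This is a binomial law whose parameter stays in a compact subset of $(0,1)$, so $\tilde\varphi_l\le C/\sqrt m$. By Hoeffding's lemma,
$$\varphi_l\le\tilde\varphi_l\,e^{t(l-mp')+mt^2/8}\le Cm^{-1/2}e^{-(h+1)s}.$$
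Since $se^{-s}\le1$, we obtain $f'(z)\le Cm^{-1}e^{-hs}$.

**Step 3: The right side.** By the central limit theorem, the event $1\le Y'-(m+1)p'\le\sqrt m$ has probability at least some $c_*>0$ for large $m$. On this event, $0<T-z\le h(s+3)\sqrt m$. The right side of (3) is therefore at least $Ac_*m^{-1}e^{-h(s+3)}$. This proves (3) for large $A$. ∎

## C Privacy of Sub-SPRT: Proof of Theorem 1

Epochs use fixed, disjoint blocks of records and independent randomness. It suffices to show that one epoch is ε-DP when it reveals both $J$ and the output of AboveSum. Fix such an outcome, with $J=j$. Fix also an index $i$ and all records other than $X_i$.

**Step 1: Moving sampling noise into the threshold.** Choose a set $I$ of $k-1$ indices in $\{k+1,\dots,2k\}\setminus\{i\}$. Condition on all $B_l$ with $l\notin I\cup\{i\}$. The records in $I$ do not affect $\gamma_j$, and they multiply all inputs of AboveSum by one common factor. We remove this factor and use the noise $Z_j-\sum_{l\in I}B_l\log g_j(x_l)$ instead. It is η-regular by (N1).

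**Step 2: Opening one record.** Let $\pi_\varnothing$ be the probability of the outcome when record $i$ is left unopened. Let $\pi_x$ be its probability when the record is opened and equals $x$.

Opening the record multiplies $\gamma_j$ by $e^\delta$, where $|\delta|\le2\eta\lambda_+$, and $\delta=0$ if $i>k$. It multiplies the inputs $v_n$ with $n\ge i$ by $g_j(x)e^{-\delta}$. Earlier inputs exist only when $i>2k$, and they are unchanged. By Lemma 2,
$$\log(\pi_x/\pi_\varnothing)=\delta+s\big(\log g_j(x)-\delta\big)\quad\text{for some }s\in[-\eta,1].$$
At $s=1$, this equals $\log g_j(x)$. At $s=-\eta$, its absolute value is at most $\eta\lambda_+(3+2\eta)\le\lambda_-$. Both endpoints lie in $[\log a_j,\log b_j]$, so $a_j\pi_\varnothing\le\pi_x\le b_j\pi_\varnothing$.

**Step 3: Averaging over $B_i$.** For any $x,x'$,
$$\frac{(1-r)\pi_\varnothing+r\pi_x}{(1-r)\pi_\varnothing+r\pi_{x'}}\le\frac{1-r+rb_j}{1-r+ra_j}\le e^\varepsilon.$$
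Averaging over the conditioned variables preserves this inequality. ∎

## D Correctness of Sub-SPRT: Proof of Theorem 2

We use a classical tail bound of Kesten–Goldie type (see Goldie, 1991). The short proof below also covers lattice increments.

**Lemma 4.** *Let $S_n$ be a random walk from $0$ whose increments satisfy $\mathbb E[e^\xi]=1$ and are not almost surely zero. There is $C$ such that $\Pr(y\sum_{n\ge0}e^{S_n}\ge1)\le Cy$ for all $y>0$.*

*Proof.* Put $\varrho=\mathbb E[e^{\xi/2}]<1$, $Y_n=ye^{S_n}$ and $\bar Y_n=Y_n\mathbf 1\{Y_n\le1\}$. For an integer $l\ge0$, Ville's inequality shows that $Y$ visits $(e^{-l-1},e^{-l}]$ with probability at most $ye^{l+1}$. It is there again $t$ steps after its first visit with conditional probability at most $\Pr(S_t>-1)\le e^{1/2}\varrho^t$. The expected number of visits is thus at most $Cye^l$, and
$$\sum_n\mathbb E[\bar Y_n^{3/2}]\le\sum_{l\ge0}e^{-3l/2}\,Cye^l\le Cy.$$
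Using $\bar Y_{n+t}\le Y_{n+t}^{1/2}$,
$$\mathbb E\Big[\Big(\sum_n\bar Y_n\Big)^2\Big]\le2\sum_{n,t\ge0}\mathbb E\big[\bar Y_nY_{n+t}^{1/2}\big]=\frac2{1-\varrho}\sum_n\mathbb E[\bar Y_n^{3/2}]\le Cy.$$
Markov's inequality and $\Pr(\sup_nY_n>1)\le y$ finish the proof. ∎

**Proof of Theorem 2.** Work under $\mathbb P_{1-j}$. By the definition of $c_j$, the process $e^{S_n^j}$ is a martingale of mean one. Its log-increments are not almost surely zero, because $\Psi_j>0$ and $P_0,P_1$ are equivalent.

Let $W=\gamma_j^{-1}\sum_{n=2k+1}^Nw_n^je^{S_n^j}$. By (N2), an epoch outputs $j$ with probability at most
$$\mathbb E[\gamma_j\mathbf 1\{W\ge1\}]+\zeta\,\mathbb E[\gamma_jW].$$
For the second term, $\mathbb E[\gamma_jW]=\sum_nw_n^j\le4\sqrt L\,e^{-L_j}/K$.

For the first term, condition on the first $k$ rounds and apply Lemma 4 with $y=e^{S_k^j-L_j}/(K\gamma_j)$. This gives the bound $C\,\mathbb E[\gamma_jy]=Ce^{-L_j}/K$.

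For large $C_0$, the total is at most $e^{-L_j}/2$. By Step 1 of Appendix E, an epoch restarts with probability at most $1/2$ for large $L$. Summing over epochs gives $\mathbb P_{1-j}(\hat d=j)\le e^{-L_j}$. ∎

## E Sample Complexity of Sub-SPRT: Proof of Theorem 3

Work under $\mathbb P_j$. Extend the walk $S_n=S_n^j$ of the first epoch to all $n$. Its increments have mean $\Psi_j$ and absolute value at most $H$. Let
$$\sigma=\inf\big\{n>2k:\ S_n\ge L_j+\log K+Z_j^++|n-n_j|/\sqrt L\big\}.$$
For large $L$, the slope of this boundary is below $\Psi_j/2$, so $\mathbb E[\sigma]<\infty$. If $J=j$ and $\sigma\le N$, the epoch halts by round $\sigma$, since $\gamma_j\le1$.

**Step 1: Restarts are rare.** The increments of $S^{1-j}$ have nonpositive mean by Jensen's inequality. Hoeffding's inequality gives $S_k^j-S_k^{1-j}\ge k\Psi_j/2$, except with probability $e^{-\Omega(L)}$. Hence $\mathbb P_j(J\ne j)\le e^{-\Omega(L)}$.

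Next, $\mathbb E[S_N]\ge2L_j$, while the boundary at $N$ is $L_j+Z_j^++O(\sqrt L)$. Hoeffding's inequality and (N3) give $\mathbb P_j(\sigma>N)\le e^{-\Omega(L)}$. So an epoch restarts with probability at most $e^{-\Omega(L)}$.

**Step 2: The crossing time.** By Wald's identity,
$$\Delta:=\mathbb E[S_\sigma]-L_j=\Psi_j\mathbb E[\sigma]-L_j.$$
At time $\sigma-1$ the walk does not exceed the boundary. This includes the case $\sigma-1=2k$, because $S_{2k}\le L$. Therefore
$$0\le S_\sigma-L_j\le\log K+Z_j^++H+1+|\sigma-n_j|/\sqrt L.\tag{4}$$
The triangle inequality and Wald's second identity give
$$\Psi_j\,\mathbb E|\sigma-n_j|\le\mathbb E|S_\sigma-\Psi_j\sigma|+\Delta\le H\sqrt{(L_j+\Delta)/\Psi_j}+\Delta\le C(\sqrt L+\Delta).$$
Taking expectations in (4) yields $\Delta\le\log K+C+C\Delta/\sqrt L$. Since $\log K=O(\log L)$, we get $\Delta\le\log K+O(1)$.

**Step 3: Summing over epochs.** An epoch lasts at most $\sigma+N\mathbf 1\{J\ne j\}$ rounds. The epochs are i.i.d., so
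$$\mathbb E_j[\tau]\le\frac{\mathbb E[\sigma]+Ne^{-\Omega(L)}}{1-e^{-\Omega(L)}}\le\frac{L_j+\log K}{\Psi_j}+O(1).$$
Finally, Wald's identity applied to the sampling bits gives $\mathbb E_j[M]=r\,\mathbb E_j[\tau]$. ∎

## F Lower Bound: Proof of Theorem 4

By symmetry, take $(P,Q)=(P_0,P_1)$. Let $r=\mathbb E_0[M]/\mathbb E_0[\tau]$. We have $r>0$, since a test that opens nothing cannot achieve $\alpha+\beta<1$. Let $g,G,a,b,c$ be as in Lemma 1.

For an output $o=(n,d)$ and a set $I\subseteq\{1,\dots,n\}$, let $\pi_{o,I}(x)$ be the probability that, on stream $x$, the test outputs $o$ with $\mathcal O=I$. It depends only on $(x_i)_{i\in I}$, because altering unopened records does not alter a run. Put $\pi_o=\sum_I\pi_{o,I}$.

**Step 1: Two intermediate distributions.** Define
$$dR=\frac Gc\,dQ,\qquad dR'=\frac Gg\,dP.$$
Both are probability measures, the second by (1). Their density ratio is $dR'/dR=c\ell/g$. It exceeds $1$ only where $g=b$, and it is below $1$ only where $g=a$.

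Hence, under a maximal coupling of $x\sim R'$ and $y\sim R$, either $x=y$ or $G(x)=e^\varepsilon G(y)$. Couple $n$ coordinates independently in this way. Each disagreement costs a factor of at most $e^\varepsilon$ in $\pi_o$, so almost surely
$$\frac{\pi_o(y)}{\prod_{i\le n}G(y_i)}\ge\frac{\pi_o(x)}{\prod_{i\le n}G(x_i)}.$$

**Step 2: A private change of measure.** Integrating this inequality gives
$$\begin{aligned}
\mathbb P_1(o)&=c^n\int\frac{\pi_o(y)}{\prod_{i\le n}G(y_i)}\,dR^n\\
&\ge c^n\int\frac{\pi_o(x)}{\prod_{i\le n}G(x_i)}\,dR'^n
=c^n\sum_I\int\frac{\pi_{o,I}(x)}{\prod_{i\le n}g(x_i)}\,dP^n.
\end{aligned}$$
In the term indexed by $I$, each coordinate outside $I$ integrates to $\mathbb E_P[1/g]=1$. Therefore, for every set $\mathcal E$ of outputs,
$$\mathbb P_1(\mathcal E)\ge\mathbb E_0\big[\mathbf 1_{\mathcal E}\,e^{-\Lambda}\big],\qquad\Lambda=\sum_{i\in\mathcal O}\log g(X_i)-\tau\log c.\tag{5}$$

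**Step 3: The mean of $\Lambda$.** The function $\log g$ is $P$-integrable, because $g\le b$ and (1) holds. Whether record $i$ is ever opened does not depend on its value, so $\{i\in\mathcal O\}$ is independent of $X_i$. By Fubini's theorem,
$$\mathbb E_0[\Lambda]=\mathbb E_0[M]\,\mathbb E_P[\log g]-\mathbb E_0[\tau]\log c=\mathbb E_0[\tau]\,D_0(r).$$

**Step 4: Conclusion.** Jensen's inequality applied to (5) gives
$$\mathbb P_0(\mathcal E)\log\frac{\mathbb P_0(\mathcal E)}{\mathbb P_1(\mathcal E)}\le\mathbb E_0[\mathbf 1_{\mathcal E}\Lambda].$$
Summing over $\mathcal E=\{\hat d=0\}$ and $\mathcal E=\{\hat d=1\}$ yields
$$\mathbb E_0[\tau]\,D_0(r)\ge\mathrm{kl}\big(\mathbb P_0(\hat d=1),\mathbb P_1(\hat d=1)\big)\ge\mathrm{kl}(\alpha,1-\beta).\qquad∎$$

## G The Two Costs: Proofs of Propositions 1–3

**Proof of Proposition 1.** Let $\bar P,\bar Q$ be the laws of a record that is erased with probability $1-r$. Extend $g$ by the value $1$ on the erasure symbol. Then $(g/c)\bar Q$ is a probability measure, and
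$$r\,\mathrm{KL}(P,Q)-\Psi(g)=\mathrm{KL}\big(\bar P,(g/c)\bar Q\big)\ge0.$$
Equality holds exactly when $g=\ell$ almost surely, up to scale if $r=1$. The supremum is attained, so $D(r)=r\,\mathrm{KL}(P,Q)$ exactly when a version of $\ell$ is a score. This is the stated condition. ∎

**An upper bound on $D$.** For every distribution $U$,
$$D(r)\le r\,\mathrm{KL}(P,U)+\varepsilon\,\mathrm{TV}\big(rP+(1-r)U,\;Q\big).\tag{6}$$
To see this, let $\tilde R=rP+(1-r)U$. Since $\log G$ has oscillation at most $\varepsilon$,
$$\log c\ge\mathbb E_Q[\log G]\ge\mathbb E_{\tilde R}[\log G]-\varepsilon\,\mathrm{TV}(\tilde R,Q).$$
By the Donsker–Varadhan and Jensen inequalities,
$$\begin{aligned}
r\,\mathbb E_P[\log g]-\mathbb E_{\tilde R}[\log G]&=r\,\mathbb E_P[\log(g/G)]+(1-r)\,\mathbb E_U[\log(1/G)]\\
&\le r\,\mathrm{KL}(P,U)+r\log\mathbb E_U[g/G]+(1-r)\log\mathbb E_U[1/G].
\end{aligned}$$
The last two terms sum to at most $\log\mathbb E_U[(rg+1-r)/G]=0$, which proves (6).

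**Proof of Proposition 2.** Put $v=q(1-q)$. Note that $r\to0$ and $\mathrm{KL}(P,Q)\sim\Delta^2/(2v)$.

For a lower bound on $D(r)$, take $g(x)=1+\lambda(x-q)$ with $\lambda=(1-e^{-\varepsilon})/r\sim\Delta/(sv)$. This is a score with $c=1$, because $G(1)/G(0)\le1/(1-r\lambda)=e^\varepsilon$. A Taylor expansion gives
$$\Psi(g)=r\big(\lambda\Delta-\lambda^2v/2+O(\Delta^3)\big)\sim\varepsilon\Delta\Big(1-\frac1{2s}\Big).$$
For an upper bound, (6) with $U=\mathrm{Ber}(q+\Delta-\Delta/s)$ gives
$$D(r)\le(1+o(1))\frac{r\Delta^2}{2s^2v}+\varepsilon\Delta\Big(1-\frac{1-r}s\Big)\sim\varepsilon\Delta\Big(1-\frac1{2s}\Big).$$
Also, $D(1)\le\varepsilon\Delta$ by (6) with $U=P$. Since $D(1)\ge D(r)$ and $s$ may be arbitrarily large, $D(1)\sim\varepsilon\Delta$. The limits of $t$ and $u$ follow. Both equal $4/3$ at $s=2$. As $t$ is decreasing and $u$ is nondecreasing, $\kappa\to4/3$. ∎

**Proof of Proposition 3.** Let $r=\sqrt\varepsilon$. Concavity of $D$ gives $t(r)\le1/r$. Take $g=1+\lambda(\ell-1)$ with $\lambda=\sqrt\varepsilon/2$. It is a score with $c=1$, since $(1+\varepsilon/2)/(1-\varepsilon/4)\le e^\varepsilon$. As $\log g\ge\lambda\log\ell$, we get $u(r)\le1/\lambda=2/\sqrt\varepsilon$.

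For the example, put $\delta=\varepsilon^{3/2}$ and $y=\tanh(\varepsilon/4)$, and let
$$P=\Big(\tfrac{(1-\delta)(1+y)}2,\ \tfrac{(1-\delta)(1-y)}2,\ \tfrac{2\delta}3,\ \tfrac\delta3\Big).$$
Obtain $Q$ by swapping the first two entries and swapping the last two. Then $\ell=(e^{\varepsilon/2},e^{-\varepsilon/2},2,1/2)$, and
$$\mathrm{KL}(P,Q)\ge\tfrac\delta3\log2\ge\varepsilon^{3/2}/5.$$
The score $(e^{\varepsilon/2},e^{-\varepsilon/2},1,1)$ at rate $1$ has $c=1$, so
$$D(1)\ge(1-\delta)\,y\,\varepsilon/2\ge\varepsilon^2/13.$$
Apply (6) with $U$ equal to $Q$ on the first two points and to $P$ on the last two. For every $r$,
$$D(r)\le\frac{ry\varepsilon}2+\varepsilon\Big(ry+\frac\delta3\Big)\le\varepsilon^2\max\{r,\sqrt\varepsilon\}.$$
If $r\le\sqrt\varepsilon$, then $t(r)\ge1/(13\sqrt\varepsilon)$. If $r\ge\sqrt\varepsilon$, then $u(r)\ge1/(5\sqrt\varepsilon)$. ∎
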